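# Random Reference Policies in Multi-agent Optimistic Soft Q-Learning: A Square-Root Law for Miscoordination

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic local value functions help cooperating agents find risky optima, but when several joint actions are optimal the agents must also choose the same one. Multi-agent optimistic soft Q-learning leaves this task to a reference policy, which each agent uses as a model of its teammates. This paper asks how much coordination a reference policy can guarantee when it is chosen before the game is known. For $N$ agents with $m$ actions each, the best worst-case probability of a near-optimal joint action is exactly $m^{-(N-1)}$ for a fixed reference. Our main result is that for a random distributed reference it is exactly $m^{-N/2}$ when $N$ is even, and within a factor $\sqrt m$ of this when $N$ is odd. Greedy execution loses this gain under every reference. Correlated references reach $m^{-N/e}$ up to a polynomial factor, but no choice of reference and hyper-parameters avoids exponential decay.

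## 1 Introduction

In cooperative multi-agent reinforcement learning (co-MARL), a centrally learned Q-function must be turned into policies that agents execute independently. Two things can go wrong (Wei & Luke (2016)). Agents may avoid an optimum because it is risky, which is relative overgeneralization. They may also aim at different optima, which is miscoordination.

The paper *Multi-agent Optimistic Soft Q-Learning: A co-MARL Algorithm with a Global Convergence Guarantee* (the MAOSQL paper) proposes a remedy for each. An optimism level $\beta$ handles risk, and a reference policy $\zeta$ is meant to break ties. However, its bound for the executed policy needs a positive gap between joint actions, so it does not measure how well ties are broken.

One might expect a random $\zeta$ to work, since random weights usually isolate one optimum. The difficulty is that each agent uses only its teammates' part of $\zeta$. The agents therefore break the same tie using different information.

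In this paper, we determine how much coordination survives. For distributed references, the best guarantee is one over the square root of the number of joint actions. It is obtained by pinning a random set of agents to random actions and setting the inverse temperature $\alpha$ equal to $\beta$. A matching upper bound holds for every law of the reference and all hyper-parameters.

We then show that this guarantee needs both a random reference and a stochastic policy. Finally, we show that correlation improves the exponent from $1/2$ to at most $1/e$, but cannot bring it to zero.

## 2 Preliminaries

### 2.1 Optimistic Soft Policies

There are $N\ge2$ agents with $m\ge2$ actions each, and $\mathcal A=[m]^N$. We write $a^T$ for the actions of a set $T$ of agents, $a^{-n}$ for those of agent $n$'s teammates, and $d$ for Hamming distance. A policy is *distributed* if it is a product over agents.

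A *game* is a function $Q:\mathcal A\to[0,1]$. Given a strictly positive $\zeta\in\Delta(\mathcal A)$, the MAOSQL paper defines the local Q-function $\hat Q^n=\frac1\beta\log Z^n$ and the policy $\pi=\prod_n\pi^n$ by

$$Z^n(j)=\mathbb E_{a\sim\zeta}\,e^{\beta Q(j,a^{-n})},\qquad \pi^n(j)\propto e^{\alpha\hat Q^n(j)}=Z^n(j)^{\alpha/\beta}.\tag{1}$$

We call $Z^n$ the *score*. We also allow the greedy policy $\alpha=\infty$, which is uniform on the maximizers of the score.

In a single-state Markov decision process (MDP), the global Q-function is the reward plus a constant. Hence (1) is exactly the output of MAOSVI, that paper's value iteration algorithm. In a general MDP, (1) is applied at every state.

### 2.2 Miscoordination under a Reference Policy

Take $N=m=2$, with reward 1 for different actions and 0 otherwise. If $\zeta^1=\zeta^2=(0.6,0.4)$, each agent has the unique greedy action 2, and the reward is 0. Changing $\zeta^2$ to $(0.4,0.6)$ solves this game but fails on the game that rewards equal actions. Making the local choices unique therefore does not make them compatible.

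### 2.3 The Coordination Guarantee

Fix a tolerance $0<\eta<1/N$ and let $G=G(Q)=\{a:Q(a)\ge\max Q-\eta\}$. A *design* consists of $\alpha\in(0,\infty]$, $\beta\in(0,\infty)$ and a probability law for $\zeta$, none of which depends on $Q$. The reference is drawn once, so execution uses no shared randomness. The *guarantee* of a design is

$$\inf_Q\ \mathbb E_\zeta\big[\pi(G(Q))\big].$$

Table 1 defines four classes of designs and gives the supremum of the guarantee over each.

| Supremum | Reference | Policy | Value |
|---|---|---|---|
| $C_{\rm fix}$ | deterministic | $\alpha<\infty$ | $m^{-(N-1)}$ |
| $C_{\rm dist}$ | random, distributed | any | $m^{-N/2}$ for even $N$ |
| $C_{\rm greedy}$ | random, arbitrary | $\alpha=\infty$ | at most $6N^2m^{-(N-1)}$ |
| $C_{\rm all}$ | random, arbitrary | any | between $m^{-N/e}/\mathrm{poly}(N,m)$ and $m^{-\kappa N}$ |

Table 1: Summary of results. Here $\kappa>0$ is an absolute constant.

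## 3 Reference Policy Design

Let $\mu(a)\propto e^{\beta Q(a)}$ be the centralized softmax policy. We write $\mu(a^T)$ for its marginals, with $\mu(a^\emptyset)=1$. It satisfies

$$\mu(G)\ge1-m^Ne^{-\beta\eta}.\tag{2}$$

All proofs are in Appendix A.

### 3.1 Fixed References

**Theorem 1.** *(Guarantee of a Fixed Reference)* $C_{\rm fix}=m^{-(N-1)}$. *The upper bound holds for every continuous map from games to distributed policies.*

This also covers MAOSQL itself, which adapts $\zeta$ during training. Its iterates from a fixed initialization are continuous in the rewards. So is its limit when $\beta>2(N-1)\alpha/(1-\gamma)$, with $\gamma$ the discount factor, since the MAOSQL paper shows that the update is then a contraction with a factor independent of the rewards.

### 3.2 Random Distributed References

Suppose that $\alpha=\beta$ and that $\zeta$ pins the agents in $T$ to $a^T$, leaving the others uniform. Agent $n$ then samples from $\mu$ conditioned on every pin except its own. The team plays $a$ with probability

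$$L_T(a)=\prod_{n=1}^N\mu\big(a^n\mid a^{T\setminus n}\big).$$

The next lemma extends this observation to positive references.

**Lemma 1.** *Let $\alpha=\beta$ and $\zeta(a)\propto W(a^T)$ for a positive function $W$ on $[m]^T$. Then, for every $a$,*

$$\pi(a)\ge L_T(a)\exp\left(-\frac{R}{W(a^T)\mu(a^T)}\right),\qquad R=\sum_{n=1}^N\ \sum_{b\in[m]^T,\ b\ne a^T}W(b)\,\mu(b^{T\setminus n}).$$

For a given $T$, the product $L_T(a)$ can be much smaller than $\mu(a)$. Averaging over the density of pins gives an identity.

**Lemma 2.** *Fix $a$. Let $T_p$ contain each agent independently with probability $p$, and let $f(p)=\mathbb E\log\mu(a^{T_p})$. Then*

$$f(0)=0,\qquad f(1)=\log\mu(a),\qquad f'(p)=\mathbb E\log L_{T_p}(a).$$

For uniform $p$, the geometric mean of $L_T(a)$ is thus $\mu(a)$, whatever the game. Guessing the pins costs $m^{-|T|}$, whose geometric mean is $m^{-N/2}$. This leads to Algorithm 1.

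---

**Algorithm 1** Randomly Pinned Reference

1. Draw $p$ uniformly from $[0,1]$, draw $T=T_p$, and draw $c$ uniformly from $\mathcal A$.
2. For $n\in T$, let $\zeta^n$ give relative weight 1 to $c^n$ and $\epsilon\in(0,1)$ to each other action.
3. For $n\notin T$, let $\zeta^n$ be uniform.
4. Apply (1) with $\zeta=\prod_n\zeta^n$ and $\alpha=\beta$.

---

**Theorem 2.** *(Square-Root Law)*

1. *For every game and every joint action, Algorithm 1 satisfies*
$$\mathbb E\,\pi(a)\ge m^{-N/2}\big(\mu(a)-Nm\epsilon\big).$$
*For $\delta\in(0,1)$, its guarantee is at least $(1-\delta)m^{-N/2}$ if $\beta\ge\eta^{-1}\log(2m^N/\delta)$ and $\epsilon\le\delta/(2Nm^{N+1})$.*

2. *Every design with a distributed reference has guarantee at most $m^{-\lfloor N/2\rfloor}$.*

*In particular, $C_{\rm dist}=|\mathcal A|^{-1/2}$ for every even $N$ and every $m$.*

Part 1 holds for all real-valued $Q$. In a general MDP, it therefore applies at every state when $\zeta$ is drawn after the global Q-table has been computed.

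The games in part 2 have optimal reward 1, while the agents earn $1/m$ on average. The bound also persists through any number of rounds in which each $\zeta^n$ is simultaneously replaced by a fixed mixture of $\pi^n$ and the uniform policy.

### 3.3 Greedy Execution

The error bounds of the MAOSQL paper improve as $\alpha$ grows. For coordination, the limit $\alpha=\infty$ gives up the gain of Theorem 2.

**Theorem 3.** *(Failure of Greedy Execution)* $C_{\rm greedy}\le6N^2m^{-(N-1)}$.

In the hard game, the reward rises gently toward one joint action and drops to zero there. Every agent follows the slope unless the reference puts substantial mass on its teammates' part of that action.

### 3.4 Correlated References

Algorithm 1 pays for guessing the pins. A correlated reference can instead give heavy-tailed weights to all possible pins and let the game select one. The cost $m^{-|T|}$ becomes roughly $\mu(a^T)$, which calls for a different law of $p$.

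---

**Algorithm 2** Heavy-Tailed Reference

1. Set $p=0$ with probability $1/e$. Distribute the remaining probability on $(0,1]$ with density $e^{p-1}$. Draw $T=T_p$.
2. For each $b\in[m]^T$, set $W(b)=1/U_b$, with independent $U_b$ uniform on $(0,1)$.
3. Apply (1) with $\zeta(a)\propto W(a^T)$ and $\alpha=\beta$.

---

**Theorem 4.** *(Power and Limits of Correlation)*

1. *Algorithm 2 with $\beta\to\infty$ gives* $\displaystyle C_{\rm all}\ge\frac{m^{-N/e}}{13N^2m\log m}$.
2. *Every design with $\alpha=\beta$ has guarantee at most $(4/\sqrt m)^{\lfloor N/2\rfloor}$.*
3. *There is an absolute constant $\kappa>0$ such that $C_{\rm all}\le m^{-\kappa N}$ for all $N,m\ge2$.*

## 4 Examples

### 4.1 Consensus Game

The reward is 1 if all agents take the same action and 0 otherwise. A uniform reference succeeds with probability $m^{-(N-1)}$. Now pin one agent, and let $\alpha=\beta\to\infty$ and $\epsilon\to0$. All its teammates follow the pin, while the pinned agent stays uniform. The success probability rises to $1/m$.

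### 4.2 Tensor Game

In the Tensor Game of the MAOSQL paper, $N=m=3$, and it is optimal for exactly one agent to leave its target action. Take a uniform reference and let $\beta\to\infty$ with $\theta=\alpha/\beta$ fixed. The scores become proportional to $(4,1,1)$, so each agent leaves with probability $x=2/(4^\theta+2)$. The success probability $3x(1-x)^2$ has its maximum $4/9$ at $\alpha=\beta$, and tends to zero as $\theta\to\infty$.

For $N\ge3$, give reward 1 at distance one from a target $c$ and 0 elsewhere. Under a distributed reference, greedy agent $n$ can leave its target only if

$$\sum_{k\ne n}\frac{1-\zeta^k(c^k)}{\zeta^k(c^k)}\le1.$$

This forces $\zeta^k(c^k)>1/2$ for all $k\ne n$. For uniform $c$, the success probability is at most $Nm^{-(N-1)}$. With distributed references, the failure in Theorem 3 thus occurs even for zero-one rewards.

## 5 Related Work

Miscoordination is a classical problem, which agents can avoid by sharing a convention over joint actions (Boutilier (1996)). Limits imposed by symmetry or parameter sharing appear in Crawford & Haller (1990), Hu et al. (2020) and Kuba et al. (2022). Our designs may use action labels and treat agents differently. The restriction here is that an agent does not see its own part of the reference, as in hat-guessing games (Alon et al. (2022)).

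Zhang et al. (2025) derive the exponential score in (1) from risk-seeking control, and Li (2026) obtains it from a divergence projection. Li's update also multiplies by the agent's own current policy, so our upper bounds do not apply to it. Indeed, if $\zeta^n\propto e^{\beta w_n}$, then $\zeta^nZ^n$ is proportional to a marginal of the softmax of $Q+\sum_nw_n$. All agents then face the same perturbed game, which is the setting of the isolation lemma (Mulmuley et al. (1987)). We know of no earlier minimax analysis of the reference in (1).

Several of our tools come from elsewhere. Random pinning is used to reduce correlation by Montanari (2008), Raghavendra & Tan (2012) and Anari et al. (2024). In those works the pinned values are given, whereas our pinned agents must reproduce values they cannot see. Lemma 2 is the derivative formula for multilinear extensions (Owen (1972)), and a pointwise form of the area theorem (Ashikhmin et al. (2004)). The weights $1/U$ come from priority sampling (Duffield et al. (2007)). Theorem 1 combines the multi-information bound of Ay & Knauf (2006) with a fixed-point argument related to those used for replicability (Dixon et al. (2023)). Theorem 4 uses the expander mixing argument (Alon & Chung (1988)).

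## 6 Conclusions and Future Work

This paper measured how well the reference policy of optimistic soft Q-learning breaks ties. Randomizing a distributed reference raises the best guarantee from $m^{-(N-1)}$ to $m^{-N/2}$ for even $N$. Correlation helps further, but the guarantee remains exponentially small.

Two gaps remain. For odd $N$, the bounds in Theorem 2 differ by $\sqrt m$. We also have not determined the exponent for correlated references: for $\alpha=\beta$ and $N,m\to\infty$, it lies between $1/4$ and $1/e$. General references that are both random and adapted to the game, as in deep implementations, are outside our results.

## A Omitted Proofs in Section 3

Throughout, $g=\mu(G)$, $\nu=\mu(\cdot\mid G)$, and $H$ is Shannon entropy. Note that $\mu(a^n)\ge g\,\nu(a^n)$. By (2), $g\to1$ uniformly in $Q$ as $\beta\to\infty$. To bound a guarantee from above, it suffices to bound the average success probability over some distribution of games.

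### A.1 Proof of Theorem 1

For uniform $\zeta$ and $\alpha=\beta$, each $\pi^n$ is a marginal of $\mu$. Jensen's inequality gives

$$\pi(G)\ge g^N\,\mathbb E_{a\sim\nu}\frac{\prod_n\nu(a^n)}{\nu(a)}\ge g^Ne^{H(\nu)-\sum_nH(\nu^n)}\ge g^Nm^{-(N-1)},$$

where the last step uses $H(\nu)\ge H(\nu^1)$. Letting $\beta\to\infty$ proves the lower bound.

Now take any continuous map from games to distributed policies. For $\lambda\in\Delta([m])$, let $Q_\lambda(j,\dots,j)=\lambda_j/\max_k\lambda_k$, and let $Q_\lambda$ vanish elsewhere. Let $z_j(\lambda)$ be the probability that the resulting policy plays $(j,\dots,j)$. By the AM–GM inequality, $\sum_jz_j^{1/N}\le1$, so $\min_jz_j\le m^{-N}$.

By Brouwer's theorem, the map sending $\lambda$ to the Euclidean projection of $\lambda-z(\lambda)$ onto $\Delta([m])$ has a fixed point. There, $\langle z(\lambda),\lambda'-\lambda\rangle\ge0$ for all $\lambda'\in\Delta([m])$, so $\lambda$ is supported on the minimizers of $z_j(\lambda)$. Hence $G(Q_\lambda)$ contains at most $m$ actions, each with probability at most $m^{-N}$. $\square$

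### A.2 Proofs of Lemmas 1 and 2

*Lemma 1.* Whether or not $n\in T$, expanding (1) gives

$$\pi^n(j)=\frac{\sum_{b\in[m]^T}W(b)\,\mu(j,b^{T\setminus n})}{\sum_{b\in[m]^T}W(b)\,\mu(b^{T\setminus n})},$$

where $j$ occupies coordinate $n$. Set $j=a^n$ and keep only $b=a^T$ in the numerator. If $R_n$ is the $n$-th summand of $R$, then

$$\pi^n(a^n)\ge\mu(a^n\mid a^{T\setminus n})\left(1+\frac{R_n}{W(a^T)\mu(a^{T\setminus n})}\right)^{-1}.$$

Use $\mu(a^{T\setminus n})\ge\mu(a^T)$ and $(1+x)^{-1}\ge e^{-x}$, and multiply over $n$. $\square$

We will also use the following bound on the coefficients in $R$:

$$\sum_n\sum_{b\in[m]^T}\mu(b^{T\setminus n})\le Nm.\tag{3}$$

It holds because the inner sum is $m$ for $n\in T$ and 1 otherwise.

*Lemma 2.* Give agent $n$ its own inclusion probability $p_n$. Then $\mathbb E\log\mu(a^T)$ is multilinear in $(p_1,\dots,p_N)$, and its derivative in $p_n$ is

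$$\mathbb E\big[\log\mu(a^{T\cup n})-\log\mu(a^{T\setminus n})\big]=\mathbb E\log\mu(a^n\mid a^{T\setminus n}).$$

Summing at $p_1=\dots=p_N=p$ gives $f'(p)$. The endpoint values are immediate. $\square$

### A.3 Block Games

**Lemma 3.** *Let $B_1,\dots,B_K$ be disjoint nonempty sets of agents, let $S_i\subseteq[m]^{B_i}$ be nonempty, and let*

$$Q(a)=\frac1K\sum_i\mathbf 1[a^{B_i}\in S_i].$$

*Then $a\in G$ exactly when $a^{B_i}\in S_i$ for all $i$. With $\tau=e^{-\beta/K}$, there are distributions $\xi_i$ on $[m]^{B_i}$ such that, for every $n\in B_i$,*

$$Z^n(j)\propto t^n(j):=\tau+(1-\tau)\,\xi_i\{b:(j,b^{-n})\in S_i\}.$$

*If $\zeta$ is distributed or $K=1$, then $\xi_i$ is the marginal of $\zeta$ on $B_i$.*

*Proof.* The first claim follows from $\eta<1/N\le1/K$. For the second, let $\xi_i$ be the marginal on $B_i$ of the distribution proportional to

$$\zeta(a)\exp\Big(\frac\beta K\sum_{k\ne i}\mathbf 1[a^{B_k}\in S_k]\Big),$$

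and factor the exponential in (1). The tilt does not involve $a^{B_i}$, which gives the last claim. $\square$

### A.4 Proof of Theorem 2

*Part 1.* Fix $a$. Algorithm 1 has $W(b)=\epsilon^{d(b,c^T)}$. Given $T$, the event $c^T=a^T$ has probability $m^{-|T|}$. On this event $W(a^T)=1$, and (3) gives $R\le Nm\epsilon$. Also $\mu(a^T)\ge\mu(a)$. By Lemma 1, Jensen's inequality and Lemma 2,

$$
\begin{aligned}
\mathbb E\,\pi(a)&\ge e^{-Nm\epsilon/\mu(a)}\,\mathbb E\big[m^{-|T|}L_T(a)\big]\\
&\ge e^{-Nm\epsilon/\mu(a)}\exp\Big(\int_0^1\big(f'(p)-pN\log m\big)\,dp\Big)\\
&=e^{-Nm\epsilon/\mu(a)}\,\mu(a)\,m^{-N/2}\ \ge\ m^{-N/2}\big(\mu(a)-Nm\epsilon\big).
\end{aligned}
$$

Summing over $G$ and using (2) gives the stated guarantee.

*Part 2.* Identify $[m]$ with $\mathbb Z_m$. Use Lemma 3 with $K=\lfloor N/2\rfloor$ pairs, where pair $i$ must satisfy $a^{2i}=a^{2i-1}+\sigma_i$. Draw the shifts $\sigma_i$ independently and uniformly.

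For $\xi\in\Delta(\mathbb Z_m)$, define the distribution $F\xi(j)\propto(\tau+(1-\tau)\xi(j))^{\alpha/\beta}$, with the greedy interpretation if $\alpha=\infty$. Lemma 3 gives

$$\pi^{2i-1}(j)=F\zeta^{2i}(j+\sigma_i),\qquad\pi^{2i}(j+\sigma_i)=F\zeta^{2i-1}(j).$$

Thus pair $i$ succeeds with probability

$$\sum_jF\zeta^{2i-1}(j)\,F\zeta^{2i}(j+\sigma_i).\tag{4}$$

For fixed $\zeta$, this depends only on $\sigma_i$ and has mean $1/m$. The agents act independently, so $\mathbb E_\sigma\pi(G)=m^{-K}$ for every $\zeta$. Averaging over $\zeta$ proves the claim.

For repeated rounds, note that $F$ and mixing with the uniform policy both commute with shifts. Each round applies these maps and exchanges the two distributions within a pair. Formula (4) therefore remains valid, with $F$ replaced by the composition of the maps. $\square$

Using just one pair, the same argument applies to correlated references and gives

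$$C_{\rm all}\le1/m.\tag{5}$$

### A.5 Proof of Theorem 3

Draw $c$ uniformly from $\mathcal A$ and put $\lambda=1/(N\max\{2,\beta\})$. Define $Q(c)=0$ and $Q(a)=1-\lambda d(a,c)$ for $a\ne c$. All values other than $Q(c)$ are at least $1/2$, so $c\notin G$.

Let $p_n=\zeta\{a:a^{-n}=c^{-n}\}$ and fix $j\ne c^n$. For $y\ne c^{-n}$, convexity and $\beta\lambda N\le1$ give

$$e^{\beta Q(c^n,y)}-e^{\beta Q(j,y)}\ge\beta\lambda e^{\beta-1}\ge\frac{e^\beta\min\{1,\beta\}}{2eN}.$$

For $y=c^{-n}$, the difference is at least $1-e^\beta\ge-e^\beta\min\{1,\beta\}$. Hence

$$Z^n(c^n)-Z^n(j)\ge e^\beta\min\{1,\beta\}\Big(\frac{1-p_n}{2eN}-p_n\Big).$$

This is positive if $p_n\le1/(6N)$, because $2eN+1<6N$. So the team plays $c$ unless some $p_n$ exceeds $1/(6N)$. Since $\mathbb E_c\,p_n=m^{1-N}$, Markov's inequality and a union bound give the result. $\square$

### A.6 Proof of Theorem 4

*Part 1.* Fix $a$ and $T$, and put $M=2m^N$ and $\Lambda=Nm(1+\log M)$. The event $W(a^T)\mu(a^T)\ge\Lambda$ has probability $\mu(a^T)/\Lambda$. Independently, all other weights are at most $M$ with probability at least $1/2$.

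Given both events, each other weight has mean $M\log M/(M-1)\le1+\log M$. By (3), the conditional mean of $R$ is at most $\Lambda$. Lemma 1 and Jensen's inequality give

$$\mathbb E[\pi(a)\mid T]\ge\frac{\mu(a^T)L_T(a)}{2e\Lambda}.$$

By Lemma 2 and the law of $p$,

$$\mathbb E\log\big(\mu(a^T)L_T(a)\big)=\frac{f'(0)}e+\int_0^1e^{p-1}\big(f(p)+f'(p)\big)\,dp=\frac1e\sum_n\log\mu(a^n)+\log\mu(a).$$

Applying Jensen's inequality over $T$, and then over $a\sim\nu$, yields

$$2e\Lambda\,\mathbb E\,\pi(G)\ge\sum_{a\in G}\mu(a)\prod_n\mu(a^n)^{1/e}\ge g^{1+N/e}e^{-\frac1e\sum_nH(\nu^n)}\ge g^{1+N/e}m^{-N/e}.$$

Finally, $2e\Lambda\le13N^2m\log m$, and $g\to1$ as $\beta\to\infty$.

*A graph for parts 2 and 3.* Let $k\ge2$ and $m\ge2^k$. Let $q$ be the largest power of two with $q^k\le m$, so $q>m^{1/k}/2$. Label $q^k$ actions of each of two agents by $\mathbb F_q^{k-1}\times\mathbb F_q$. In the bipartite graph $\Gamma_k$, join $(x,x_0)$ to $(y,y_0)$ when $x_0+y_0=\langle x,y\rangle$. Unlabeled actions are isolated.

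Each labeled action has $q^{k-1}$ neighbors. Two distinct labeled actions of one agent have $q^{k-2}$ common neighbors if their first components differ, and none otherwise. Let $B$ be the biadjacency matrix on labeled actions, and let $J$ denote an all-ones matrix. Then

$$BB^\top=q^{k-1}I+q^{k-2}(J-I\otimes J_q).$$

By regularity, $(B-J/q)(B-J/q)^\top=BB^\top-q^{k-2}J$, so

$$\|B-J/q\|_2\le q^{(k-1)/2}.\tag{6}$$

*Part 2.* The claim is trivial for $m<4$. Otherwise, use Lemma 3 with $\lfloor N/2\rfloor$ pairs, each required to play an edge of $\Gamma_2$. As $\alpha=\beta$, each $\pi^n$ is a mixture of the uniform distribution on $[m]$ and uniform distributions on neighborhoods.

Two neighborhoods on opposite sides have $q$ elements each and span at most $q+(q-1)$ edges. They therefore succeed with probability at most $2/q$. If either agent is uniform on $[m]$, the probability is at most $q/m\le1/q$. So, for every $\zeta$, each pair succeeds with probability at most $2/q\le4/\sqrt m$, independently of the other pairs.

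*Part 3.* By (5), it suffices to treat $N$ above an absolute constant. Put $\theta=\alpha/\beta$. We distinguish three cases and do not optimize constants.

**Case 1: $\beta\le\frac N2\log m$.** Draw $c$ uniformly. Let $Q(c)=1$ and $Q(a)=d(a,c)/(2N)$ otherwise, so $G=\{c\}$. With $p_n$ as in A.5, for every $j\ne c^n$,

$$Z^n(j)-Z^n(c^n)\ge\frac{(1-p_n)\beta}{2N}-p_n\beta e^\beta.$$

This is nonnegative if $p_n\le e^{-\beta}/(4N)$, and then $\pi^n(c^n)\le1/m$. By Markov's inequality, the average success probability is at most

$$m^{-N}+4N^2e^\beta m^{1-N}\le5N^2m^{1-N/2}.$$

**Case 2: $\beta>\frac N2\log m$ and $\theta\ge400$.** Draw $c$ uniformly and put $w=m^{1/4}$. Let $Q=0$ on the ball $d(a,c)\le N/20$, and let $Q(a)=1-d(a,c)\log w/\beta$ elsewhere. Outside the ball $Q\ge1/2$, so the ball is disjoint from $G$. Define

$$p_n=\zeta\{a:d(a^{-n},c^{-n})\le N/20\},\qquad X_n=\mathbb E_{a\sim\zeta}\Big[w^{-d(a^{-n},c^{-n})}\,\mathbf 1[d(a^{-n},c^{-n})>N/20]\Big].$$

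Then $e^{-\beta}Z^n(c^n)\ge X_n$, and $e^{-\beta}Z^n(j)\le X_n/w+p_n$ for $j\ne c^n$.

Suppose that $p_n\le w^{-N-1}/24$ for all $n$. Then $X_n\ge w^{-N}/2$, so $p_n\le X_n/(12w)$. Since $13/12<2^{1/8}$,

$$\frac{Z^n(j)}{Z^n(c^n)}\le\frac{13}{12w}\le m^{-1/8}.$$

Each agent thus deviates from $c^n$ with probability at most $m^{1-\theta/8}\le m^{-49}$. The team leaves the ball with probability at most $2^Nm^{-49N/20}\le m^{-N}$.

It remains to bound the probability that the supposition fails. The entropy bound $\sum_{i\le N/20}\binom Ni\le2^{0.3N}$ gives

$$\mathbb E_c\,p_n\le2^{0.3N}m^{N/20}m^{1-N}\le m^{1-0.65N}.$$

By Markov's inequality, the average success probability is at most $m^{-N}+24Nm^{1.25-0.4N}$.

**Case 3: $\theta<400$.** Use Lemma 3 with $\lfloor N/3\rfloor$ triples. We choose $S_i$ so that, for every $\zeta$, each triple succeeds with probability at most $m^{-\kappa'}$, where $\kappa'>0$ is absolute. Put $m_0=4^{1602}$.

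If $m\le m_0$, let $S_i$ contain all triples except $(1,1,1)$ and $(2,2,2)$. Any two pairs within a triple share an agent, so the events $b^{-n}=(1,1)$ and $b^{-n'}=(2,2)$ are disjoint. Hence some $j\in\{1,2\}$ satisfies $\xi_i\{b^{-n}=(j,j)\}\le1/2$ for all three agents $n$. Then $t^n(j)\ge1/2$, while $t^n\le1$ everywhere, so $\pi^n(j)\ge2^{-400}/m$. The triple fails with probability at least $2^{-1200}m_0^{-3}$, which suffices.

If $m>m_0$, require the first two agents of the triple to play an edge of $\Gamma_k$ with $k=801$. Fix either agent $n$. Let $v$ be the probability under $\xi_i$ that its partner's action is labeled, and put $\bar t=\tau+(1-\tau)v$. Then $t^n/\bar t\le1$, and the mean of $t^n/\bar t$ over labeled actions is at least $1/q$. By Jensen's inequality,

$$\sum_j\big(t^n(j)/\bar t\big)^\theta\ge\sum_j\big(t^n(j)/\bar t\big)^{400}\ge q^{k-400}.$$

Thus $\|\pi^n\|_2^2\le\max_j\pi^n(j)\le q^{400-k}$. By (6), the triple succeeds with probability at most

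$$\frac1q+q^{(k-1)/2}q^{400-k}=\frac2q\le4m^{-1/801}\le m^{-1/1602}.$$

The triples act independently given $\zeta$, so the guarantee is at most $m^{-\kappa'\lfloor N/3\rfloor}$.

In all three cases, the bound is at most $m^{-\kappa N}$ for an absolute $\kappa>0$ once $N$ exceeds an absolute constant. Together with (5), this proves part 3. $\square$
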